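\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{Smooth solutions of the kinetic and potential matching conditions
for two degrees of underactuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local solvability, in the $C^{\infty}$ category, of the
matching conditions of the energy shaping method (in Chang's version), for
simple Hamiltonian systems with two degrees of underactuation and any number
of actuators. Suppose that, at a critical point $q_0$ of the potential, the
Hessian couples the actuated directions with the unactuated ones. We prove
that a value at $q_0$ of the shaped kinetic energy extends to a smooth
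solution of both the \textit{kinetic} and the \textit{potential} equations,
with a nondegenerate minimum at $q_0$, if and only if a certain $2\times2$
matrix is symmetric and positive-definite. No solution of the kinetic
equation has to be known, and no integrability condition has to be checked.
We deduce that, if such a coupling is present or the actuation subbundle is
integrable, solutions with a nondegenerate minimum exist exactly when the
uncontrollable modes of the linearized system are oscillatory. When both
assumptions fail this criterion is false: we construct smooth systems that
satisfy it and have formal solutions, but no $C^1$ solution with a strict
minimum. The inverted double pendulum on a cart is treated as an example.
\end{abstract}

\section{Introduction}

Consider a simple Hamiltonian $H=\mathfrak{H}+h\circ\pi$ on the cotangent
bundle $\pi:T^*Q\to Q$ of an $n$-dimensional manifold, controlled by forces
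that lie in a subbundle $W\subset T^*Q$ of rank $m\geq1$. The number $r=n-m$
is the \emph{degree of underactuation}. To stabilize a critical point $q_0$
of $h$, the \emph{energy shaping} method looks for another simple function
$\hat H=\hat{\mathfrak H}+\hat h\circ\pi$ that will serve as a Lyapunov
function. In the version due to Chang \cite{chang10,chang14}, $\hat H$ has to
satisfy the \emph{matching conditions} (see Ref.~\cite{gsz17})
\begin{equation}
\{\hat{\mathfrak H},\mathfrak H\}(\sigma)=0,\qquad
\big(\mathrm d\hat h\circ\mathbb F\mathfrak H
-\mathrm dh\circ\mathbb F\hat{\mathfrak H}\big)(\sigma)=0,
\qquad\forall\sigma\in\hat W,\label{mc}
\end{equation}
where $\hat W$ is the $\hat{\mathfrak H}$-orthogonal complement of $W$ and
$\mathbb F$ is the fiber derivative. These are the \emph{kinetic} and the
\emph{potential} equations. We call a solution \emph{positive} if $q_0$ is a
critical point of $\hat h$ with positive-definite Hessian.

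The main theorem of Grillo, Salomone and Zuccalli \cite[Theorem 3]{gsz} gives
smooth positive solutions, up to quadratures, in the following situation:
\begin{enumerate}
\item[(a)] a solution of the kinetic equation is known around $q_0$;
\item[(b)] its distribution $\hat W^{\sharp}=\mathbb F\mathfrak H(\hat W)$ is
integrable;
\item[(c)] a $1$-form built from it and from $h$ is closed on the leaves of
$\hat W^{\sharp}$.
\end{enumerate}
In that situation $\hat h$ can be chosen positive if and only if a bilinear
form $\mathfrak M$ on $\hat W^\sharp_{q_0}$ is positive-definite. This
extends results that Lewis \cite{lewis} obtained for analytic data. When
$r=1$, conditions (a)--(c) can always be met, and positive solutions exist if
and only if the uncontrollable modes of the linearized system are oscillatory
\cite{chang10,chang14}. When $r\geq2$, the kinetic equation is overdetermined
once $\hat W$ is fixed, and (c) adds further differential equations. The
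existence results we know of for general systems in this range rest on the
formal theory of PDEs, which yields actual solutions for analytic data (see
e.g.\ Ref.~\cite{glm}). The closest one is due to Ng, Chang and Labahn
\cite{ncl}, who found sufficient conditions for $r=2$ and $n\geq4$.

This paper deals with $r=2$, for smooth data and every $n\geq3$. Say that the
system is \emph{coupled} at $q_0$ if the Hessian of $h$ at $q_0$ does not
vanish on $W^{\circ}\times W^{\sharp}$. This only asks that, in the linear
approximation, the actuators have some effect on the unactuated variables. It
is weaker than linear controllability. We prove three things.
\begin{itemize}
\item For coupled systems with $r=2$, hypotheses (a), (b) and (c) can be
dropped. A value of $\hat{\mathfrak H}$ at the single point $q_0$ extends to
a smooth positive solution of \eqref{mc} if and only if $\mathfrak M$ is
symmetric and positive-definite (Theorem \ref{main}).
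\item If $r=2$ and the system is coupled or $W$ is integrable, a smooth
positive solution exists if and only if the uncontrollable modes of the
linearized system are oscillatory (Theorem \ref{crit}).
\item The proviso ``coupled or $W$ integrable'' cannot be removed. For every
$r\geq2$ there are two smooth systems, neither of them coupled, with the same
Taylor series at $q_0$, such that one has a positive solution and the other
has none (Theorem \ref{counter}). So the formal theory cannot settle the
smooth problem.
\end{itemize}
Our solutions are local and, unlike those of Ref.~\cite{gsz}, they are not
given by quadratures.

We keep $\hat W$ among the unknowns and solve both equations at once. The
main point is that, near a suitable approximate solution, the linearized
equations reduce to three transport equations along directions tangent to
$\hat W^\sharp$. The Nash--Moser theorem \cite{ham} can then be applied. This
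scheme (algebraic elimination, a hyperbolic system, Nash--Moser) was used for
isometric embeddings by Bryant, Griffiths and Yang \cite{bgy}, and our change
of variables \eqref{good} is of the same kind as Alinhac's ``good unknown''
\cite{ali}.

In Section \ref{sframe} we express the matching conditions in a frame of the
unactuated directions. Section \ref{ssolve} contains the existence theorem.
In Section \ref{slin} we derive the criterion on the linearized system, show
that its hypothesis is needed, and close with an example.

\bigskip

\textbf{Basic notation and definitions.} All objects are $C^\infty$ unless
otherwise stated, and kinetic energies are positive-definite. We write $g$
for the Riemannian metric of $\mathfrak H$, $\sharp=\mathbb F\mathfrak H$ and
$\flat=\sharp^{-1}$. The annihilator $W^\circ\subset TQ$ is the
$g$-orthogonal complement of $W^\sharp$. We call $W$ \emph{integrable} if it
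is spanned, around $q_0$, by exact $1$-forms. Hessians are taken at $q_0$.
Greek indices run from $1$ to $r$ and are summed when repeated, and the index
$b$ runs from $1$ to $m$. The $C^j$ norm is denoted by $\|\cdot\|_j$.

\section{Writing the matching conditions in a frame}\label{sframe}

Let $\hat{\mathfrak p}$ be the projection onto $\hat W$ along $W$, and let
$\mathfrak K=\hat{\mathfrak H}|_{\hat W}$. According to
\cite[Theorem 1]{gsz}, the Eqs.~\eqref{mc} are equivalent to
\begin{equation}
\{\mathfrak K\circ\hat{\mathfrak p},\mathfrak H\}(\sigma)=0,\qquad
\big(\mathrm d\hat h\circ\mathbb F\mathfrak H
-\mathrm dh\circ\mathbb F(\mathfrak K\circ\hat{\mathfrak p})\big)(\sigma)=0,
\qquad\forall\sigma\in\hat W,\label{mc2}
\end{equation}
and $\hat{\mathfrak H}|_W$ can be chosen freely. The unknown is therefore a
triple $(\hat W,\mathfrak K,\hat h)$, where $\hat W$ is a complement of $W$
and $\mathfrak K$ is a positive-definite quadratic form on it.

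\subsection{Local expressions}

Fix an orthonormal frame $e_1,\dots,e_r$ of $W^\circ$ and set
\[
S_\mu:=\mathcal L_{e_\mu}g,\qquad h_\mu:=e_\mu h,
\]
where $\mathcal L$ is the Lie derivative. As in the $\lambda$-method of
Auckly, Kapitanski and White \cite{akw}, we shall use vector fields as
unknowns.

\begin{lemma}\label{frame}
The pairs $(\hat W,\mathfrak K)$ correspond bijectively, point by point, to
the families
\begin{equation}
X_\mu=K_{\mu\nu}\,e_\nu+Y_\mu,\label{X}
\end{equation}
with $K$ a symmetric positive-definite matrix and $Y_\mu\in W^\sharp$. The
$X_\mu$ form a frame of $\hat W^\sharp$. For $C^1$ unknowns, the
Eqs.~\eqref{mc2} hold if and only if, for every constant $a\in\R^r$,
\begin{equation}
X\big(K_{\mu\nu}a_\mu a_\nu\big)=S(X,X),\qquad X\hat h=a_\mu h_\mu,
\label{mc3}
\end{equation}
where $X:=a_\mu X_\mu$ and $S:=a_\mu S_\mu$.
\end{lemma}

\begin{proof}
Let $J_\mu(\alpha)=\langle\alpha,e_\mu\rangle$. On each fiber the map
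$J=(J_1,\dots,J_r)$ has kernel $W$, so it restricts to an isomorphism on
$\hat W$. Hence $\mathfrak K\circ\hat{\mathfrak p}=\frac12J^tK^{-1}J$ for a
unique symmetric positive-definite $K$. Let $X_\mu^\flat$ be the element of
$\hat W$ with $J_\nu(X_\mu^\flat)=K_{\mu\nu}$. This gives \eqref{X}.
Conversely, a family \eqref{X} spans a complement of $W^\sharp$ and
determines $K$.

At $\sigma=X^\flat$ we have $K^{-1}J=a$. Therefore
\begin{equation}
\mathbb F(\mathfrak K\circ\hat{\mathfrak p})(X^\flat)=a_\mu e_\mu,\label{FK}
\end{equation}
which gives the second equation in \eqref{mc3}. The bracket with
$\mathfrak H$ is the derivative along the geodesic flow, so
$\{J_\mu,\mathfrak H\}(X^\flat)=g(X,\nabla_Xe_\mu)=\frac12S_\mu(X,X)$. Using
$X(K^{-1})=-K^{-1}(XK)K^{-1}$ we obtain
\[
\{\mathfrak K\circ\hat{\mathfrak p},\mathfrak H\}(X^\flat)
=-\tfrac12X\big(K_{\mu\nu}a_\mu a_\nu\big)+\tfrac12S(X,X).\qedhere
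\]
\end{proof}

\subsection{A pointwise condition}

Let $q_0$ be a critical point of $h$. The bilinear form of Ref.~\cite{gsz} is
\[
\mathfrak M(\mathsf u,\mathsf v)
=\Hess h\big(\mathbb F(\mathfrak K\circ\hat{\mathfrak p})(\mathsf u^\flat),
\mathsf v\big),\qquad\mathsf u,\mathsf v\in\hat W^\sharp_{q_0}.
\]
It only involves the value of $(\hat W,\mathfrak K)$ at $q_0$. By \eqref{FK},
its matrix in the basis $X_\mu(q_0)$ is
\begin{equation}
\mathbb M_{\mu\nu}=\Hess h(e_\mu,X_\nu).\label{M}
\end{equation}
The next lemma is the linear algebra behind \cite[Proposition 2]{gsz}.

\begin{lemma}\label{point}
\emph{(i)} If $\hat h$ solves the potential equation and
$\mathrm d\hat h(q_0)=0$, then $\mathbb M_{\mu\nu}=\Hess\hat h(X_\mu,X_\nu)$.

\emph{(ii)} If $\mathbb M$ is symmetric and positive-definite, there is an
inner product $\mathfrak b$ on $T_{q_0}Q$ such that
$\mathfrak b(X_\mu,\cdot)=\Hess h(e_\mu,\cdot)$.
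\end{lemma}

\begin{proof}
For (i), apply $X_\nu$ to $X_\mu\hat h=e_\mu h$ and evaluate at $q_0$. For
(ii), since $\mathbb M$ is symmetric, there is a symmetric bilinear form with
the required values that equals $\varpi g$ on $W^\sharp\times W^\sharp$,
where $\varpi$ is any constant. The Schur complement of its block $\mathbb M$
is positive-definite for large $\varpi$.
\end{proof}

\section{Solving the two equations simultaneously}\label{ssolve}

In this section $r=2$, and the system is coupled at the critical point $q_0$.
So there is a section $Z$ of $W^\sharp$ such that $\Hess h(\cdot,Z)$ is not
zero on $W^\circ_{q_0}$. After rotating the frame $e_1,e_2$ and multiplying
$Z$ by a constant, we have
\begin{equation}
\Hess h(e_1,Z)=\Hess h(e_2,Z)=1.\label{norm}
\end{equation}
We also fix a value of $(\hat W,\mathfrak K)$ at $q_0$ for which
$\mathfrak M$ is symmetric and positive-definite. We denote by $K^0$ and
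$X^0_\mu$ the corresponding objects of Lemma \ref{frame}, and by
$\mathfrak b$ an inner product as in Lemma \ref{point}.

\subsection{A rescaled problem}

Take coordinates centered at $q_0$ and regard vector fields as $\R^n$-valued
functions. Choose sections $Y_\mu$ of $W^\sharp$ with
$X_\mu^0=K^0_{\mu\nu}e_\nu(0)+Y_\mu(0)$. Let $\delta$ be a small parameter
and put $q=\delta^2x$, with $x$ in the closed unit ball $\Omega\subset\R^n$.
We look for a solution of the form
\begin{equation}
K=K^0+\delta\,k(x),\qquad
X_\mu=K_{\mu\nu}e_\nu+Y_\mu+t_\mu(x)\,Z,\qquad
\hat h=\delta^4f(x).\label{ansatz}
\end{equation}
From here on, $e_\mu$, $Y_\mu$, $Z$ and $S_\mu$ are evaluated at
$\delta^2x$, and a vector $V\in\R^n$ acts on functions of $x$ as
$\sum_iV^i\,\partial/\partial x^i$.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in
$(a_1,a_2)$. We identify $k$ with $k_{\mu\nu}a_\mu a_\nu$ and $t$ with
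$t_\mu a_\mu$, so the unknown is
\[
u=(k,t,f)\in C^\infty(\Omega,\mathcal P_2\oplus\mathcal P_1\oplus\R).
\]
The operator $X=a_1X_1+a_2X_2$ sends $\mathcal P_j$-valued functions to
$\mathcal P_{j+1}$-valued ones. For $\delta\neq0$, the Eqs.~\eqref{mc3} are
equivalent to the vanishing of
\begin{equation}
\Phi(\delta,u):=\big(Xk-\delta\,S(X,X),\;Xf-a_\mu h_\mu^\delta\big)
\in C^\infty(\Omega,\mathcal P_3\oplus\mathcal P_1),\label{Phi}
\end{equation}
where $h^\delta_\mu(x)=\delta^{-2}h_\mu(\delta^2x)$. Since $h_\mu(0)=0$, this
function extends smoothly to $\delta=0$, with $h^0_\mu(x)=\Hess h(e_\mu,x)$.
So $\Phi$ is also defined at $\delta=0$.

The vectors $X_1^0,X_2^0,Z(0)$ are independent. Let $y$ be a linear function
with $X^0_\mu y=0$ and $Z(0)y=1$, and define
\[
u^0:=\big(y\,a_1a_2,\;0,\;\tfrac12\mathfrak b(x,x)\big).
\]
At $(\delta,u)=(0,u^0)$ the fields $X_\mu=X^0_\mu$ are constant, and
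$\Phi(0,u^0)=0$. By \eqref{norm}, the linear function
$w^0(x):=\mathfrak b(Z(0),x)$ satisfies
\begin{equation}
X_1^0w^0=X_2^0w^0=1.\label{Xw}
\end{equation}

\begin{remark}
The choice $k=0$ also solves the equations at $\delta=0$. We take
$k=y\,a_1a_2$ because the cubic $a_1a_2(a_1+a_2)$, whose last factor comes
from \eqref{Xw}, has three distinct real linear factors. They give the three
characteristic directions found below.
\end{remark}

\subsection{A transport system}

We use the tame category of Hamilton \cite{ham}. The smooth vector-valued
functions on a compact manifold with boundary, graded by the $C^j$ norms,
form a tame space. Nonlinear differential operators are smooth tame maps, and
so are compositions of smooth tame maps
\cite[Part II, \S\S1.3, 2.1, 2.2]{ham}. The parameter $\delta$ can be treated
as a constant function. We need two more facts.
\begin{enumerate}
\item[(H1)] If a smooth tame family of linear maps is invertible, and the
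family of inverses is continuous and tame, then the latter is smooth tame
\cite[Theorem II.3.1.1]{ham}.
\item[(H2)] Let $\mathcal F$ be a smooth tame map from an open subset of a
tame space to a tame space. If $D\mathcal F$ has a smooth tame family of
right inverses, then $\mathcal F$ is locally surjective: the image of every
neighborhood of a point $p$ is a neighborhood of $\mathcal F(p)$
\cite[Theorem III.1.1.3]{ham}.
\end{enumerate}
The following lemma is a standard hyperbolic estimate, stated in the form we
need.

\begin{lemma}\label{transport}
Fix a nonzero linear function $\tau$ on $\R^n$. Let $V_1,V_2,V_3$ be vector
fields on $\Omega$ with $V_i\tau>0$, let $C$ be a $3\times3$ matrix function,
and let $F\in C^\infty(\Omega,\R^3)$. Then the system
\[
V_iv_i+(Cv)_i=F_i,\qquad i=1,2,3,
\]
has a solution $v\in C^\infty(\Omega,\R^3)$ which is linear in $F$ and is a
smooth tame function of $(V_1,V_2,V_3,C,F)$.
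\end{lemma}

\begin{proof}
Take linear coordinates $(\tau,x')$. Dividing the $i$-th equation by
$V_i\tau$, we may assume that $V_i=\partial_\tau+B_i\cdot\partial_{x'}$.
Place $\Omega$ in the interior of $M=[-R,R]\times\mathbb T^{n-1}$, with $R$
and the torus large. Extend $c:=(B,C)$ and $F$ to $M$ with Seeley's operator
\cite{see}, which is linear and bounded in every $C^j$ norm. Write the
extended system as $L_cv=F$. It is linear and symmetric hyperbolic, so it has
a unique smooth solution on $M$ that vanishes at $\tau=0$. We shall restrict
this solution to $\Omega$.

Let $c$ vary in a $C^1$-bounded set, and write $|\cdot|_j$ for the $C^j$ norm
on a slice $\{\tau\}\times\mathbb T^{n-1}$. Below, the implicit constants
depend only on $j$ and on that set. Integration along the $V_i$ and
Gronwall's inequality give
$|v(\tau)|_0\lesssim\big|\int_0^\tau|F(s)|_0\,\mathrm ds\big|$. We apply this
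to $\partial_{x'}^\alpha v$, with $|\alpha|\leq j$. By the Leibniz rule and
interpolation,
\[
\big|[\partial_{x'}^\alpha,L_c]v\big|_0\lesssim|v|_j+\|c\|_j\,|v|_1.
\]
Gronwall's inequality, first for $j=1$ and then for any $j\geq1$, yields
\begin{equation}
\sup_\tau|v(\tau)|_j\lesssim\|F\|_j+\|c\|_j\,\|F\|_1.\label{tame}
\end{equation}
Using the equation repeatedly, each derivative of $v$ of order at most $j$
becomes a sum of terms of total order at most $j$. Each term is a product of
derivatives of $c$ with one $x'$-derivative of $v$ or one derivative of $F$.
By interpolation, $\|v\|_j$ also obeys the bound \eqref{tame}.

So $(c,F)\mapsto L_c^{-1}F$ satisfies tame estimates. It is continuous,
because $L_c^{-1}-L_{c'}^{-1}=L_c^{-1}(L_{c'}-L_c)L_{c'}^{-1}$. By (H1), it
is smooth tame.
\end{proof}

\subsection{The linearized equations}

\begin{proposition}\label{right}
On a neighborhood of $(0,u^0)$, the derivative $D_u\Phi(\delta,u)$ has a
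smooth tame family of right inverses $\mathcal R(\delta,u)$.
\end{proposition}

\begin{proof}
Under a variation $(\kappa,\theta,\phi)$ of $(k,t,f)$, the field $X$ varies
by $\theta Z+\delta e_\kappa$, where $e_\kappa:=a_\mu\kappa_{\mu\nu}e_\nu$.
Hence
\begin{equation}
D_u\Phi\,(\kappa,\theta,\phi)=
\big(X\kappa+\theta P+\delta\,\mathcal B\kappa,\;
X\phi+\theta w+\delta\,\mathcal C\kappa\big),\label{lin}
\end{equation}
with
\[
P=Zk-2\delta S(X,Z),\quad w=Zf,\quad
\mathcal B\kappa=e_\kappa k-2\delta S(X,e_\kappa),\quad
\mathcal C\kappa=e_\kappa f.
\]
The operators $\mathcal B$ and $\mathcal C$ do not differentiate $\kappa$. To
solve $D_u\Phi(\kappa,\theta,\phi)=F$, we set
\begin{equation}
\kappa=v_1a_1^2+v_2a_2^2+\psi P,\qquad
\theta=\eta-X\psi,\qquad
\phi=v_3+\psi w,\label{good}
\end{equation}
where $v_1,v_2,v_3,\psi$ are scalar functions and $\eta=\eta_1a_1+\eta_2a_2$.
The terms in $X\psi$ cancel in both components of \eqref{lin}. Writing
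$\kappa'=v_1a_1^2+v_2a_2^2$, these components become
\begin{equation}
\begin{aligned}
&X\kappa'+\eta P+\psi\,(XP+\delta\,\mathcal BP)+\delta\,\mathcal B\kappa',\\
&Xv_3+\eta w+\psi\,(Xw+\delta\,\mathcal CP)+\delta\,\mathcal C\kappa'.
\end{aligned}\label{lin2}
\end{equation}
For every $(\delta,u)$, then, $\eta$ and $\psi$ appear without derivatives,
and $v=(v_1,v_2,v_3)$ is differentiated only along $X_1$ and $X_2$. The
coefficients are smooth functions of $\delta$, $x$ and the $2$-jet of $u$.

The coefficients of $a_1^3,a_1^2a_2,a_1a_2^2,a_2^3$ in the first line of
\eqref{lin2}, and those of $a_1,a_2$ in the second, give six scalar
equations. At $(0,u^0)$ we have $P=a_1a_2$, $XP=0$, $w=w^0$ and
$Xw=a_1+a_2$, so they read
\[
\begin{aligned}
X_1v_1&=F_1,& X_2v_1+\eta_1&=F_2,\\
X_1v_2+\eta_2&=F_3,& X_2v_2&=F_4,\\
X_1v_3+w^0\eta_1+\psi&=F_5,&\qquad X_2v_3+w^0\eta_2+\psi&=F_6.
\end{aligned}
\]
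In the second, third and fifth of them, the matrix of
$(\eta_1,\eta_2,\psi)$ has determinant $1$. So, whenever
$|\delta|+\|u-u^0\|_2$ is small, these three equations determine
$(\eta,\psi)$ algebraically from $F$, $v$, $X_1v$ and $X_2v$, on all of
$\Omega$. Substitute the result in the first equation, in the fourth, and in
the fifth minus the sixth. What remains is a $3\times3$ system
\begin{equation}
\mathbb E_1\,X_1v+\mathbb E_2\,X_2v+\mathbb E_0\,v=\mathbb D\,F,\label{red}
\end{equation}
whose coefficients are again smooth functions of $\delta$, $x$ and the
$2$-jet of $u$. At $(0,u^0)$,
\[
\xi_1\mathbb E_1+\xi_2\mathbb E_2=
\begin{bmatrix}\xi_1&0&0\\0&\xi_2&0\\-w^0\xi_2&w^0\xi_1&\xi_1-\xi_2
\end{bmatrix}.
\]

Put $\mathbb E_\pm=\mathbb E_1\pm\mathbb E_2$ and $X_\pm=(X_1\pm X_2)/2$. The
principal part of \eqref{red} is $\mathbb E_-X_-+\mathbb E_+X_+$. At
$(0,u^0)$ the matrix $\mathbb E_-$ has determinant $-2$, and
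$\mathbb E_-^{-1}\mathbb E_+$ has eigenvalues $1,-1,0$, with eigenvectors
\begin{equation}
(1,0,-w^0),\qquad(0,1,-w^0),\qquad(0,0,1).\label{eig}
\end{equation}
Since $\Omega$ is compact, for small $|\delta|+\|u-u^0\|_2$ the real matrix
$\mathbb E_-^{-1}\mathbb E_+$ still has three simple real eigenvalues
$\lambda_1,\lambda_2,\lambda_3$ at every point. These eigenvalues and their
spectral projections are smooth functions of the matrix. Applying the
projections to the vectors \eqref{eig}, we get the columns of an invertible
matrix $\mathbb U$ that diagonalizes $\mathbb E_-^{-1}\mathbb E_+$. With
$v=\mathbb U\tilde v$, Eq.~\eqref{red} is equivalent to
\[
(X_-+\lambda_iX_+)\,\tilde v_i+(C\tilde v)_i
=\big(\mathbb U^{-1}\mathbb E_-^{-1}\mathbb DF\big)_i,\qquad i=1,2,3,
\]
where $C$ is a smooth function of $\delta$, $x$ and the $3$-jet of $u$.

Choose a linear function $\tau$ with $X^0_1\tau=1$ and $X_2^0\tau=-1$. Then
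$(X_-+\lambda_iX_+)\tau$ equals $1$ at $(0,u^0)$, and it is positive nearby.
Lemma \ref{transport} provides $\tilde v$. From $\tilde v$ and $F$ we recover
$v$, then $(\eta,\psi)$, and finally $(\kappa,\theta,\phi)$. Apart from the
use of Lemma \ref{transport}, every step is a differential operator in
$(\delta,u,F,\tilde v)$ which is linear in $(F,\tilde v)$. The resulting
right inverse is therefore smooth tame.
\end{proof}

\subsection{The existence theorem}

It remains to pass to the nonlinear equations without moving the critical
point or the prescribed values.

\begin{theorem}\label{main}
Let $(\mathfrak H,h,W)$ be a smooth system with two degrees of
underactuation, and let $q_0$ be a critical point of $h$ at which the system
is coupled. Let $\hat W_0$ be a complement of $W_{q_0}$ in $T^*_{q_0}Q$, and
let $\mathfrak K_0$ be a positive-definite quadratic form on $\hat W_0$. The
following are equivalent:
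\begin{enumerate}
\item[\emph{(i)}] around $q_0$, the kinetic and potential equations
\eqref{mc2} have a smooth positive solution $(\hat W,\mathfrak K,\hat h)$
such that $(\hat W,\mathfrak K)$ equals $(\hat W_0,\mathfrak K_0)$ at $q_0$;
\item[\emph{(ii)}] the bilinear form $\mathfrak M$ of
$(\hat W_0,\mathfrak K_0)$ is symmetric and positive-definite.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{point}, (i) implies (ii). Assume (ii) and keep the notation of
this section. Fix a basis $Z_1,\dots,Z_m$ of $W^\sharp_{q_0}$ and consider
the linear map
\[
\Psi(k,t,f):=\big(k(0),\;(Z_bf(0))_b,\;t_1(0)+t_2(0)\big)\in\R^{m+4}.
\]
We have $\Psi u^0=0$. By \eqref{lin} and \eqref{Xw}, the kernel of
$D_u\Phi(0,u^0)$ contains
\[
(\kappa,0,0),\qquad(0,0,y'),\qquad
\big(w^0a_1a_2,\;-a_1-a_2,\;\tfrac12(w^0)^2\big),
\]
for every constant $\kappa\in\mathcal P_2$ and every linear function $y'$
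with $X^0_\mu y'=0$. Their images under $\Psi$ are $(\kappa,0,0)$,
$(0,(Z_by')_b,0)$ and $(0,0,-2)$, which span $\R^{m+4}$. So there is a linear
map $\iota:\R^{m+4}\to\ker D_u\Phi(0,u^0)$ with $\Psi\iota=\mathrm{id}$.

Let $\iota'=(\mathrm{id}-\mathcal R\,D_u\Phi)\,\iota$, with $\mathcal R$ as
in Proposition \ref{right}. This map takes values in $\ker D_u\Phi(\delta,u)$
and equals $\iota$ at $(0,u^0)$, so the matrix $\Psi\iota'$ is invertible
near that point. There,
\[
\mathcal R'(F,c):=\mathcal RF+\iota'(\Psi\iota')^{-1}(c-\Psi\mathcal RF)
\]
is a smooth tame right inverse of $(D_u\Phi,\Psi)$. Consequently, the
derivative of the smooth tame map
$\mathcal F(\delta,u):=(\delta,\Phi(\delta,u),\Psi u)$ has the smooth tame
right inverse
\[
(d,F,c)\longmapsto\big(d,\mathcal R'(F-d\,\partial_\delta\Phi,c)\big).
\]
Restrict $\mathcal F$ to a neighborhood of $(0,u^0)$ in which the matrix of
second derivatives of $f$ at $0$ is positive-definite. Since
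$\mathcal F(0,u^0)=0$, by (H2) the image contains $(\delta,0,0)$ for some
$\delta>0$. That is, $\Phi(\delta,u)=0$ and $\Psi u=0$ for some $u$, and
\eqref{ansatz} is a smooth solution of \eqref{mc3} for $|q|\leq\delta^2$.

We now check its behavior at $q_0$. From $k(0)=0$ we get $K(q_0)=K^0$, so $K$
is positive-definite near $q_0$. The differential $\mathrm d\hat h(q_0)$
vanishes on the $X_\mu$ by the potential equation, and on the $Z_b$ because
$\Psi u=0$. Hence $\mathrm d\hat h(q_0)=0$. The Hessian of $\hat h$ is that
of $f$ at $0$, so the solution is positive. Finally, by Lemma \ref{point}(i)
and \eqref{norm}, the matrix
\[
\Hess h\big(e_\mu,X^0_\nu+t_\nu(0)Z\big)=\Hess h(e_\mu,X^0_\nu)+t_\nu(0)
\]
is symmetric. The first term on the right is symmetric by (ii), so
$t_1(0)=t_2(0)$. Their sum is zero, and thus $X_\mu(q_0)=X^0_\mu$.
\end{proof}

\section{Deciding solvability from the linearized system}\label{slin}

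\subsection{A spectral criterion}

Let $q_0$ be a critical point of $h$, let $Z_1,\dots,Z_m$ be a basis of
$W^\sharp_{q_0}$, and define
\[
\mathbb A_{\mu\nu}=\Hess h(e_\mu,e_\nu),\qquad
\mathbb B_{\mu b}=\Hess h(e_\mu,Z_b).
\]
The system is coupled if and only if $\mathbb B\neq0$. In the linear
coordinates $(x,z)$ given by the basis $(e_\mu,Z_b)$, the linearized system
is $\ddot x=-\mathbb Ax-\mathbb Bz$, with $\ddot z$ freely assigned by the
control. If
\begin{equation}
\mathbb Av=cv,\qquad\mathbb B^tv=0,\qquad v\neq0,\label{mode}
\end{equation}
then $s=v^tx$ obeys $\ddot s=-cs$, whatever the control. By the Hautus test,
the linearized system is controllable if and only if \eqref{mode} has no
solution. We say that \emph{the uncontrollable modes are oscillatory} if
$c>0$ for every solution of \eqref{mode}. This is the known criterion for
linear systems and for $r=1$ \cite{chang10,chang14}.

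\begin{theorem}\label{crit}
Let $(\mathfrak H,h,W)$ be a smooth system with two degrees of
underactuation, and let $q_0$ be a critical point of $h$. Suppose that the
system is coupled at $q_0$ or that $W$ is integrable. Then the matching
conditions have a smooth positive solution around $q_0$ if and only if the
uncontrollable modes of the linearized system are oscillatory. In particular,
such a solution exists for every smooth system with $r=2$ whose linearization
at $q_0$ is controllable.
\end{theorem}

\begin{proof}
By \eqref{X} and \eqref{M}, $\mathbb M=\mathbb AK+\mathbb BY$, where $Y$ is
the $m\times2$ matrix of components of $Y_1(q_0),Y_2(q_0)$. If a positive
solution exists and $v$ satisfies \eqref{mode}, then
$0<v^t\mathbb Mv=c\,v^tKv$, so $c>0$.

Assume now that the uncontrollable modes are oscillatory. If
$\mathbb B\neq0$, by Theorem \ref{main} it suffices to find a symmetric
positive-definite $K$ and a matrix $Y$ such that $\mathbb AK+\mathbb BY$ is
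symmetric and positive-definite. When $\mathbb B$ has rank two, take
$K=\mathbb I$ and solve $\mathbb BY=\mathbb I-\mathbb A$.

When $\mathbb B$ has rank one, let $v$ be a unit vector spanning
$\ker\mathbb B^t$. Either $\mathbb Av$ is a positive multiple of $v$, or it
is independent of $v$. In both cases some inner product $K$ satisfies
$v^tK\mathbb Av>0$. There is then a symmetric positive-definite matrix
$\mathbb M'$ with $\mathbb M'v=K\mathbb Av$. Indeed, in an orthonormal basis
starting with $v$, this prescribes a first column with positive first entry,
and we can take the last diagonal entry large. Since
$v^t(\mathbb M'-\mathbb AK)=0$, the equation
$\mathbb BY=\mathbb M'-\mathbb AK$ has a solution.

If $\mathbb B=0$, then $\mathbb A$ is positive-definite, and by hypothesis
$W$ is spanned by forms $\mathrm dy_b$, with $y_b(q_0)=0$. The classical
potential shaping $\hat{\mathfrak H}=\mathfrak H$,
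$\hat h=h+\frac\varpi2\sum_by_b^2$ solves \eqref{mc}, and it is positive for
large $\varpi$.

For the last assertion, note that controllability forces $\mathbb B\neq0$.
\end{proof}

\begin{remark}\label{exp}
In the controllable case the equilibrium becomes locally exponentially
stable, by the usual argument. The feedback of
\cite[Eqs.~(23) and (33)]{chang14}, with unit damping gain, gives
$\mathsf A^t\mathsf P+\mathsf P\mathsf A=-2\,\mathsf P\mathsf G\mathsf G^t
\mathsf P$. Here $\mathsf A$ is the linearized closed loop, $\mathsf P$ is
the Hessian of $\hat H$ and $\mathsf G$ is the input matrix. If
$\mathsf A\xi=\lambda\xi$ with $\xi\neq0$ and $\mathrm{Re}\,\lambda\geq0$,
then $\mathsf G^t\mathsf P\xi=0$ and
$\mathsf A^t\mathsf P\xi=-\lambda\mathsf P\xi$, which contradicts the Hautus
test.
\end{remark}

\subsection{A counterexample without coupling}

We shall build a system in which, along certain closed curves, the unactuated
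variables gain energy whatever the actuators do. We identify $1$-forms and
vector fields on the Euclidean plane, and we call a function or form
\emph{flat} at a point if its Taylor series there is zero.

\begin{lemma}\label{loops}
Let $U=\frac12(\alpha_1^2x_1^2+\alpha_2^2x_2^2)+\frac14x_1^4$, with
$\alpha_1,\alpha_2>0$. There are a smooth function $\chi$ and a smooth
$1$-form $\omega$ on $\R^2$, both flat at $0$, and curves
$c_j:[0,T_j]\to\R^2$, such that:
\begin{enumerate}
\item[\emph{(i)}] $\sup(|c_j|+|\dot c_j|)\to0$ as $j\to\infty$;
\item[\emph{(ii)}] $\mathrm d\chi=0$, $\mathrm d\omega=0$ and
$\ddot c_j=-\nabla U-\chi\omega$ at every point of $c_j$;
\item[\emph{(iii)}] $c_j(T_j)=c_j(0)$ and
$\dot c_j(T_j)=(1+\epsilon_j)\,\dot c_j(0)\neq0$, with $\epsilon_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: periodic orbits of $\ddot x=-\nabla U$.} Let $x_1(t)$ be the
first oscillator released from rest at $\rho>0$. Its period
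\[
\Theta(\rho)=4\int_0^1\frac{\mathrm ds}
{\sqrt{(1-s^2)\left(\alpha_1^2+\rho^2(1+s^2)/2\right)}}
\]
is continuous and strictly decreasing. So there are arbitrarily small $\rho$
for which $\Theta=\Theta(\rho)$ and $2\pi/\alpha_2$ have a least common
multiple $T$. Put $x_2(t)=\rho\cos(\alpha_2t+\varphi)$ and
$\gamma=(x_1,x_2)$. For all but finitely many $\varphi$ modulo $2\pi$:
\begin{itemize}
\item $x_2\neq0$ at the zeros of $x_1$, so that $\gamma$ avoids the origin;
\item $\dot x_2(0)\neq0$;
\item $x_2(l\Theta)\neq x_2(0)$ for the integers $l$ with $0<l\Theta<T$.
\end{itemize}
The last item uses that $\alpha_2l\Theta\notin2\pi\mathbb Z$ for such $l$.
Since $x_1(t)=\rho$ only when $t\in\Theta\mathbb Z$, it implies that
$\gamma(t)=\gamma(0)$ only when $t\in T\mathbb Z$.

\emph{Step 2: a push.} Fix $t_0\in(-T,0)$ with $\dot\gamma(t_0)\neq0$, and
let $I=[t_0,t_0+T]$. Let $J=[-\sigma_0,\sigma_0]$ be an interval in the
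interior of $I$ on which $\dot x_2\neq0$. Take an open disc $\Delta$ centered
at $\gamma(0)$, as small as we wish, whose closure misses
$\gamma(I\setminus\operatorname{int}J)$. Then take $0<\sigma<\sigma_0$ with
$\gamma([-\sigma,\sigma])\subset\Delta$.

Let $\gamma_\epsilon$ solve $\ddot x=-\nabla U$, with position $\gamma(t_0)$
and velocity $(1+\epsilon)\dot\gamma(t_0)$ at time $t_0+T$. Let $\beta(t)$ be
smooth, equal to $0$ for $t\leq-\sigma$ and to $1$ for $t\geq\sigma$. On $I$,
define
\[
c_\epsilon=(1-\beta)\gamma+\beta\gamma_\epsilon,\qquad
R_\epsilon=-\ddot c_\epsilon-\nabla U(c_\epsilon).
\]
For $\epsilon>0$ the curve $c_\epsilon$ satisfies (iii), up to a shift of
time. The function $R_\epsilon$ is supported in $[-\sigma,\sigma]$. As
$\epsilon\to0$, we have $c_\epsilon\to\gamma$ and $R_\epsilon\to0$ in
$C^\infty$.

For small $\epsilon$, the map $(t,s)\mapsto c_\epsilon(t)+(s,0)$ is a
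diffeomorphism from $J\times\R$ onto a horizontal strip. In these
coordinates, set
\[
\psi_\epsilon(t,s)=\int_{-\sigma}^tR_\epsilon\cdot\dot c_\epsilon\,
\mathrm dt'+s\,R_\epsilon(t)\cdot(1,0).
\]
Then $\mathrm d\psi_\epsilon=R_\epsilon(t)$ at $c_\epsilon(t)$, for $t\in J$.
Moreover $\mathrm d\psi_\epsilon=0$ for $|t|\geq\sigma$, so it extends by
zero to a closed $1$-form on $\R^2$. Fix a smooth function $\zeta$, compactly
supported in $\Delta$ and equal to $1$ near $\gamma([-\sigma,\sigma])$, and
let $\eta_\epsilon=\zeta\,\mathrm d\psi_\epsilon$. Then $\eta_\epsilon\to0$
in $C^\infty$ and, for small $\epsilon$,
\begin{equation}
\eta_\epsilon=R_\epsilon(t)\quad\text{and}\quad\mathrm d\eta_\epsilon=0
\qquad\text{at }c_\epsilon(t),\quad\forall t\in I.\label{push}
\end{equation}
Indeed, if $|t|\leq\sigma$, then $\zeta=1$ near $c_\epsilon(t)$. Otherwise
$R_\epsilon(t)=0$, and near $c_\epsilon(t)$ either $\mathrm d\psi_\epsilon$
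vanishes (if $t\in J$) or $\zeta$ does (if $t\notin J$).

\emph{Step 3: a sequence of pushes.} The orbits of Step 1 avoid the origin
and are arbitrarily small in $C^1$. So we can choose a sequence $\gamma_j$ of
them, tending to $0$ in $C^1$, that lie in the interiors of disjoint closed
annuli $\mathcal A_j$ centered at $0$ and shrinking to $0$. Take smooth
functions $\chi_j$, equal to $1$ on $\mathcal A_j$, with disjoint compact
supports in $\R^2\setminus\{0\}$. Take constants $s_j>0$ with
$\|s_j\chi_j\|_j\leq2^{-j}$. Apply Step 2 to $\gamma_j$, with
$\Delta\subset\mathcal A_j$ and $\epsilon=\epsilon_j>0$ so small that the
resulting curve $c_j$ and form $\eta_j$ satisfy
\[
c_j\subset\operatorname{int}\mathcal A_j,\qquad
\|c_j-\gamma_j\|_1\leq2^{-j},\qquad\|\eta_j/s_j\|_j\leq2^{-j}.
\]
The series $\chi=\sum s_j\chi_j$ and $\omega=\sum\eta_j/s_j$ converge in
$C^\infty$. Their sums are flat at $0$, since every term vanishes near $0$.
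On $\mathcal A_j$ we have $\chi=s_j$ and $\chi\omega=\eta_j$, so (ii) follows
from \eqref{push}.
\end{proof}

\begin{theorem}\label{counter}
Let $r\geq2$ and $m\geq1$, and let $\mathbb A$ be a symmetric
positive-definite $r\times r$ matrix. There are two smooth systems on
$\R^{r+m}$, with $m$ actuators and a critical point of $h$ at the origin,
such that:
\begin{enumerate}
\item[\emph{(i)}] their data $(\mathfrak H,h,W)$ have the same Taylor series
at the origin, with the given $\mathbb A$ and with $\mathbb B=0$ (so that the
uncontrollable modes are oscillatory);
\item[\emph{(ii)}] the matching conditions of the first have a smooth
positive solution;
\item[\emph{(iii)}] those of the second have no $C^1$ solution around the
origin for which $\hat h$ has a strict local minimum there.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\mathbb A=\mathrm{diag}(\alpha_1^2,\dots,\alpha_r^2)$.
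Use coordinates $(x,z)\in\R^r\times\R^m$ and let
$U=\frac12x^t\mathbb Ax+\frac14x_1^4$. Regard $\chi$ and
$\omega=\omega_\mu\mathrm dx_\mu$, given by Lemma \ref{loops}, as objects on
$\R^r$ that do not depend on $x_3,\dots,x_r$. Regard the $c_j$ as curves in
the plane $x_3=\dots=x_r=0$. The second system is
\begin{gather*}
g=|\mathrm dx|^2+(\mathrm dz_1-\omega)^2+\sum_{b\geq2}\mathrm dz_b^2,\qquad
h=U+z_1\chi,\\
W=\mathsf{span}\{\mathrm dz_1-\omega,\mathrm dz_2,\dots,\mathrm dz_m\}.
\end{gather*}
The first is obtained by replacing $\chi$ and $\omega$ with zero. Item (i) is
clear, and $\hat H=H+\frac12|z|^2$ proves (ii).

For the second system, $W^\sharp$ is spanned by the $\partial/\partial z_b$,
and we can take
$e_\mu=\partial/\partial x_\mu+\omega_\mu\,\partial/\partial z_1$. Since
$\mathcal L_{e_\mu}(\mathrm dz_1-\omega)=-\mathrm d\omega(e_\mu,\cdot)$, the
tensors $S_\mu$ vanish wherever $\mathrm d\omega$ does. Also,
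$h_\mu=\partial_\mu U+z_1\partial_\mu\chi+\chi\omega_\mu$. Hence, for all $t$
and all $z$,
\begin{equation}
S_\mu=0\quad\text{and}\quad h_\mu=-(\ddot c_j(t))_\mu
\qquad\text{at }(c_j(t),z).\label{along}
\end{equation}

Suppose that a solution as in (iii) exists, with $\hat h(0)=0$. Choose
$\varrho>0$ and $E_0>0$ such that the solution is defined around the set
$\{|x|\leq\varrho,\ |z|\leq\varrho\}$, and $\hat h\geq E_0$ on the part of
this set where $|z|=\varrho$. For $p\in\R^r$, put
\[
E(x,z,p)=\tfrac12\,p^tK(x,z)^{-1}p+\hat h(x,z).
\]
Take $j$ so large that $c=c_j$ lies in $\{|x|<\varrho\}$ and that
$x^0=c(0)$, $p^0=\dot c(0)$ satisfy $E(x^0,0,p^0)<E_0$. Let $z^0$ minimize
$E(x^0,\cdot,p^0)$ on $\{|z|\leq\varrho\}$. The minimum is less than $E_0$,
so $|z^0|<\varrho$.

By \eqref{X}, the $x$-component of $a_\mu X_\mu$ is $Ka$. Therefore the
solution of
\[
\dot q=a_\mu X_\mu(q),\qquad a=K(q)^{-1}\dot c(t),\qquad q(0)=(x^0,z^0),
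\]
has the form $q=(c(t),z(t))$. Along it, \eqref{mc3} and \eqref{along} give
\[
\frac{\mathrm d}{\mathrm dt}E(c,z,\dot c)
=a^t\ddot c-\tfrac12\,a^t(XK)a+X\hat h
=a^t\ddot c-\tfrac12S(X,X)+a_\mu h_\mu=0.
\]
In particular $\hat h\leq E<E_0$. So $|z|$ never reaches $\varrho$, and the
solution is defined on $[0,T_j]$. With $z^1=z(T_j)$, we conclude that
\[
E\big(x^0,z^1,(1+\epsilon_j)p^0\big)=E(x^0,z^0,p^0)\leq E(x^0,z^1,p^0).
\]
This is impossible, because $p^0\neq0$, $\epsilon_j>0$ and $K$ is
positive-definite.
\end{proof}

\begin{remark}
The Taylor series of the solution in (ii) is a formal positive solution for
the second system as well. So, without coupling, no condition on the jets of
the data at $q_0$ can characterize the smooth systems that admit a positive
solution.
\end{remark}

\subsection{The inverted double pendulum on a cart}

We finish with a system that has $n=3$ and a single actuator. A cart of mass
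$m_0$ runs along a track of height $\zeta(s)$, where $s$ is the horizontal
position and $\zeta$ is any smooth function with $\zeta'(0)=0$. It carries a
planar double pendulum with massless bars of lengths $L_1,L_2$ and point
masses $m_1,m_2$. Let $\theta_1,\theta_2$ be the angles of the bars with the
upward vertical. Only the cart is actuated, so
$W=\langle\mathrm ds\rangle$. The potential is
\[
h=D_0\,\zeta(s)+D_1\cos\theta_1+D_2\cos\theta_2,
\]
with positive constants $D_i$. At its critical point $q_0=(0,0,0)$,
\[
g=m_0\,\mathrm ds^2+m_1(\mathrm ds+L_1\mathrm d\theta_1)^2
+m_2(\mathrm ds+L_1\mathrm d\theta_1+L_2\mathrm d\theta_2)^2.
\]
A solution of \eqref{mode} amounts to a nonzero vector
$v=v_1\partial_{\theta_1}+v_2\partial_{\theta_2}$ such that
$\Hess h(v,\cdot)=c\,g(v,\cdot)$. Since
$g(v,\partial_{\theta_1})=L_1\,g(v,\partial_s)$ and
$\Hess h(v,\partial_s)=0$, we get $D_1v_1=0$. Evaluating on $\partial_s$ and
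$\partial_{\theta_2}$ then gives $c\,m_2L_2v_2=0$ and
$-D_2v_2=c\,m_2L_2^2v_2$, so $v=0$.

The linearized system is therefore controllable. By Theorem \ref{crit} and
Remark \ref{exp}, the energy shaping method makes the upright position
locally exponentially stable, for all masses, all lengths and every such
track, analytic or not.

\end{document}
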